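# Exact Linear Convergence of the Decentralized Linearized Bregman Algorithm for Basis Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the decentralized linearized Bregman algorithm of Yuan, Ling, Yin, and Ribeiro, in which agents that share the rows of a consistent linear system solve an augmented $\ell_1$ model of basis pursuit. Its known guarantee assumes bounded residuals and reaches only a neighborhood of the solution. We prove that the unmodified algorithm converges linearly to the exact solution, with no boundedness assumption, on a sharp range of stepsizes that does not depend on the network topology. For doubly stochastic weights, the iteration count is linear in a condition number and in the inverse spectral gap. For time-varying row-stochastic weights, we give a necessary and sufficient condition for convergence uniformly in the starting time, together with an explicit linear rate. For large condition numbers, both rates are tight up to absolute constants. The first is tight for every connected positive semidefinite weight matrix in the lower half of the stepsize range, and the second is tight on directed rings in the whole range.**

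***Index Terms*—Basis pursuit, linearized Bregman, exact convergence, directed networks**

## I. Introduction

Suppose that $n$ networked agents want to reconstruct a sparse vector in $\mathbb R^p$, and that agent $i$ knows only its own equations $A_ix=b_i$, where $A_i\in\mathbb R^{q_i\times p}$. Stack the data as $A=[A_1;\dots;A_n]\in\mathbb R^{q\times p}$ and $b=[b_1;\dots;b_n]$. The basis pursuit problem is

$$\min_x\ \|x\|_1\quad\text{s.t.}\quad Ax=b. \tag{1}$$

For all sufficiently large $\alpha>0$, it is solved by the unique solution $x^*$ of the augmented model [2], [3]

$$\min_x\ \varphi(x)\triangleq\|x\|_1+\frac1{2\alpha}\|x\|^2\quad\text{s.t.}\quad Ax=b. \tag{2}$$

Throughout, $Ax=b$ is consistent and $b\neq0$.

Yuan, Ling, Yin, and Ribeiro [1] introduced a decentralized linearized Bregman algorithm for (2). One iteration costs each agent two matrix-vector products and one exchange with its neighbors. Their theorem treats a fixed doubly stochastic weight matrix and a stepsize $h$, and it assumes that the residual norms never exceed some $Z$. It shows that the distance to the dual solution set obeys

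$$\mathrm{dist}_{k+1}\le\rho\,\mathrm{dist}_k+\gamma,$$

with constants satisfying $\rho^2\ge1-2h\nu$ and $\gamma\ge hZ$. Here $\nu$ is the restricted strong convexity constant of the dual. The radius $\gamma/(1-\rho)$ certified by this recursion is at least $Z/(2\nu)\ge\|b\|/(2\nu)$, however small $h$ is. The later analysis [4], for data partitioned by columns, also gives a neighborhood.

Exact linear convergence is known for Euclidean relatives of the algorithm, which have no shrinkage step and do not select sparse solutions. Projected consensus solves linear equations on time-varying directed networks [5]. Liu et al. [6] found the weakest connectivity condition for it, with a rate bound that is exponentially weak in the length of a time window. Decentralized gradient descent converges linearly when the local costs share a minimizer and are strongly convex or quadratic [7], [8], [9]. These arguments rely on the agents averaging their estimates. In [1] they average the inputs of a shrinkage operator, which is nonlinear and not invertible.

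Other algorithms solve (1) or (2) exactly. A discontinuous continuous-time flow is given in [10], and a primal-dual method with a linear rate obtained from metric subregularity is given in [11]. Yuan and Xiao [12] recently proved a linear rate for Proximal-Tracking on fixed undirected networks. Applied to (2), that method solves a constrained $\ell_1$ subproblem at every step, and its guaranteed contraction per step is at most the square of the spectral gap. The optimal linear rates of [13] for local affine constraints need a smooth objective, and the nonsmooth bounds there are sublinear.

This paper shows that the algorithm of [1] is already exact, and determines its speed. Let

$$L\triangleq\alpha n\max_i\|A_i\|^2,\qquad\kappa\triangleq L/\nu.$$

- For doubly stochastic weights with second largest singular value at most $\beta<1$, the primal and dual iterates converge linearly to exact solutions for every $0<h<2/L$ (Theorem 1). With $h=1/L$, each digit of accuracy takes $O(\kappa/(1-\beta))$ iterations.
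- For time-varying row-stochastic weights and uncoordinated stepsizes in the corresponding range, one matrix inequality characterizes convergence uniformly in the starting time. It also yields an explicit linear rate at every agent (Theorem 2).
- The threshold $2/L$ cannot be raised on any network. For large $\kappa$, the first rate is tight up to an absolute constant for every positive semidefinite weight matrix with $\beta<1$ when $h\le1/L$. The second is tight on directed rings of $n\ge4$ agents for all $h<2/L$ (Theorem 3 and Corollary 1).

The lower bounds concern this algorithm, not all decentralized methods. We do not analyze the accelerated variant tested in [1].

**Notation** $\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathbf 1$ the all-ones vector, and $\mathrm{Id}$ the identity matrix. The map $\mathrm{Shrink}(t)=\mathrm{sign}(t)\max\{|t|-1,0\}$ acts entrywise. Stochastic matrices have nonnegative entries. We write $\varphi^*=\varphi(x^*)$.

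## II. Background on Linearized Bregman

The convex conjugate of $\varphi$ is $\psi(\xi)=\frac\alpha2\|\mathrm{Shrink}(\xi)\|^2$, and its gradient $\alpha\,\mathrm{Shrink}(\xi)$ is $\alpha$-Lipschitz. Written as a minimization, the dual of (2) is

$$\min_y\ f(y)\triangleq\psi(A^Ty)-b^Ty, \tag{3}$$

with

$$\nabla f(y)=\alpha A\,\mathrm{Shrink}(A^Ty)-b. \tag{4}$$

By strong duality, the minimum is attained and equals $-\varphi^*$. We write $\mathrm{Proj}_*$ for the projection onto the set of minimizers. Centralized linearized Bregman is the gradient iteration $y\leftarrow y-h\nabla f(y)$, whose linear convergence was proved in [3].

## III. Decentralized Linearized Bregman on General Networks

Starting from $v_i(0)=0$, agent $i$ forms its estimate $x_i(k)=\alpha\,\mathrm{Shrink}(nv_i(k))$ and its residual $z_i(k)=A_ix_i(k)-b_i$. It then performs

$$u_i(k+1)=v_i(k)-h_i(k)A_i^Tz_i(k), \tag{5a}$$

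$$v_i(k+1)=\sum_{j=1}^nw_{ij}(k)\,u_j(k+1). \tag{5b}$$

**Algorithm 1** The iteration of [1] at agent $i$, with variable weights and stepsizes

```
1: Set v_i(0) = 0.
2: for k = 0, 1, 2, ... do
3:     Form x_i(k) and z_i(k), and take the local step (5a).
4:     Collect u_j(k+1) from every j with w_ij(k) > 0.
5:     Average by (5b).
6: end for
```

Each $W(k)=[w_{ij}(k)]$ is row-stochastic. The theorem in [1] concerns the case of one doubly stochastic $W$ and $h_i(k)\equiv h$. In Section IV we assume that, for some $\lambda\in(0,2)$,

$$h_i(k)\ge0,\qquad\alpha n\,h_i(k)\|A_i\|^2\le\lambda\qquad\text{for all }i,k. \tag{6}$$

Each agent can check (6) from its own data. For a common stepsize $h$ we take $\lambda=hL$.

## IV. Convergence Analysis

We start from the same property of the dual as [1], due to Lai and Yin [3].

**Lemma 1 ([3])** *If $A$ and $b$ are nonzero and $Ax=b$ is consistent, there is $\nu>0$ such that*

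$$\langle\nabla f(y),\,y-\mathrm{Proj}_*(y)\rangle\ge\nu\|y-\mathrm{Proj}_*(y)\|^2\quad\text{for all }y. \tag{7}$$

We let $\nu$ be the largest such constant. Since $\nabla f$ is $\alpha\|A\|^2$-Lipschitz, $\nu\le\alpha\|A\|^2\le L$.

**Definition** We measure progress by

$$D(\xi)\triangleq\psi(\xi)-\langle x^*,\xi\rangle+\varphi^*. \tag{8}$$

This is the Bregman distance used for centralized sparse Kaczmarz methods in [14], [15]. It is convex, and it is nonnegative by the Fenchel–Young inequality. It satisfies $D(0)=\varphi^*$ and $D(A^Ty)=f(y)-\min f$. Put

$$\xi_i(k)=nv_i(k),\quad e_i(k)=x_i(k)-x^*,\quad D_i(k)=D(\xi_i(k)),\quad B_i(k)=\sqrt{nh_i(k)}\,A_i.$$

Then $e_i(k)=\nabla D(\xi_i(k))$ and $\|B_i(k)\|^2\le\lambda/\alpha$. Because $b_j=A_jx^*$, iteration (5) reads

$$\xi_i(k+1)=\sum_jw_{ij}(k)\big[\xi_j(k)-B_j(k)^TB_j(k)e_j(k)\big]. \tag{9}$$

In particular, every $\xi_i(k)$ lies in $\mathrm{range}(A^T)$.

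The next lemma collects standard facts. An error bound of the form (11b) is also the basis of [15].

**Lemma 2** *For all $\xi,\xi'\in\mathbb R^p$,*

$$D(\xi')\ge D(\xi)+\langle\nabla D(\xi),\xi'-\xi\rangle+\frac1{2\alpha}\|\nabla D(\xi')-\nabla D(\xi)\|^2. \tag{10}$$

*Moreover, for all $i$, $k$, and $y$,*

$$\|e_i(k)\|^2\le2\alpha D_i(k), \tag{11a}$$

$$\nu D_i(k)\le\|Ae_i(k)\|^2, \tag{11b}$$

$$\tfrac\nu2\|y-\mathrm{Proj}_*(y)\|^2\le D(A^Ty). \tag{11c}$$

*Proof:* Inequality (10) holds for every convex function with an $\alpha$-Lipschitz gradient [16, Theorem 2.1.5]. Taking $\xi$ to be a minimizer of $D$, where $D$ and $\nabla D$ vanish, gives (11a).

For any $y$, let $y^*=\mathrm{Proj}_*(y)$. By (7), $\nu\|y-y^*\|\le\|\nabla f(y)\|$. Convexity then gives

$$D(A^Ty)\le\|\nabla f(y)\|\,\|y-y^*\|\le\|\nabla f(y)\|^2/\nu.$$

If $A^Ty=\xi_i(k)$, then $\nabla f(y)=Ae_i(k)$, which proves (11b).

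Each point $y_t=y^*+t(y-y^*)$ with $0<t\le1$ projects onto $y^*$. Hence (7) gives $\frac{d}{dt}f(y_t)\ge\nu t\|y-y^*\|^2$. Integrating yields (11c). ■

The analysis in [1] treats disagreement between agents as an error term. The following lemma shows that disagreement helps to decrease $D$.

**Lemma 3** *Fix $k$, omit it from the notation, and mark values at time $k+1$ by a superscript $+$. Let*

$$d_{ij}=e_i^+-e_j,\qquad m_{ij}=\tfrac12(e_i^++e_j),\qquad\Delta_{ij}=\langle B_je_i^+,B_je_j\rangle+\frac1{2\alpha}\|d_{ij}\|^2.$$

*Under* (6),

$$D_i^+\le\sum_jw_{ij}(D_j-\Delta_{ij}), \tag{12}$$

*and*

$$\Delta_{ij}\ge\|B_jm_{ij}\|^2+\frac{2-\lambda}{4\alpha}\|d_{ij}\|^2, \tag{13a}$$

$$\Delta_{ij}\ge\Big(1-\frac\lambda2\Big)\|B_je_j\|^2. \tag{13b}$$

*In particular, $\max_iD_i(k)$ is nonincreasing and never exceeds $\varphi^*$.*

*Proof:* Apply (10) with $\xi=\xi_i^+$ and $\xi'=\xi_j$, multiply by $w_{ij}$, and sum over $j$. By (9),

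$$\sum_jw_{ij}(\xi_j-\xi_i^+)=\sum_jw_{ij}B_j^TB_je_j,$$

so (12) follows.

The identity $\langle B_je_i^+,B_je_j\rangle=\|B_jm_{ij}\|^2-\frac14\|B_jd_{ij}\|^2$ and the bound $\|B_j\|^2\le\lambda/\alpha$ give (13a). Finally, completing the square gives

$$\Delta_{ij}=\|B_je_j\|^2+\langle d_{ij},B_j^TB_je_j\rangle+\frac{\|d_{ij}\|^2}{2\alpha}\ge\|B_je_j\|^2-\frac\alpha2\|B_j^TB_je_j\|^2,$$

which implies (13b). ■

Our first theorem covers the setting of [1]. As there, let $z(k)=[z_1(k);\dots;z_n(k)]$, and define the dual sequence by $y(0)=0$ and $y(k+1)=y(k)-hz(k)$. Let $\bar D(k)=\frac1n\sum_iD_i(k)$.

**Theorem 1** *Let every $W(k)$ be doubly stochastic with $\|W(k)-\frac1n\mathbf 1\mathbf 1^T\|\le\beta<1$, and let $h_i(k)\equiv h\in(0,2/L)$. Define $r\in(0,1)$ by*

$$\frac1r=\frac1{h\nu}+\frac{15\,\kappa}{(2-hL)(1-\beta^2)}. \tag{14}$$

*Then $\bar D(k+1)\le(1-r)\bar D(k)$ for all $k\ge0$. Consequently,*

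$$\frac1n\sum_i\|x_i(k)-x^*\|^2\le2\alpha\varphi^*(1-r)^k, \tag{15a}$$

$$\|z(k)\|^2\le2L\varphi^*(1-r)^k, \tag{15b}$$

$$\|y(k)-\mathrm{Proj}_*(y(k))\|^2\le\frac{2\varphi^*}{\nu}(1-r)^k, \tag{15c}$$

*and $y(k)$ converges to a solution of* (3).

*Proof:* Fix $k$ and use the notation of Lemma 3 with $\lambda=hL$. Let $(I,J)$ be a random pair equal to $(i,j)$ with probability $w_{ij}/n$. Both $I$ and $J$ are uniform on $\{1,\dots,n\}$. Set

$$P=\mathbb E\|B_Jm_{IJ}\|^2,\qquad Q=\mathbb E\|d_{IJ}\|^2.$$

Averaging (12) over $i$ and using (13a) gives

$$P+\frac{2-\lambda}{4\alpha}Q\le\bar D-\bar D^+. \tag{16}$$

*Step 1: Bounding the disagreement by $Q$.*

Let $\bar e=\frac1n\sum_je_j$ and $V=\frac1n\sum_j\|e_j-\bar e\|^2$. A weighted sum of squared distances is smallest at the weighted mean. Hence, for each $i$,

$$\sum_jw_{ij}\|e_i^+-e_j\|^2\ge\sum_jw_{ij}\|e_j-\bar e\|^2-\Big\|\sum_jw_{ij}(e_j-\bar e)\Big\|^2.$$

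Average over $i$. The first term on the right becomes $V$. The subtracted term becomes at most $\beta^2V$, because the vectors $e_j-\bar e$ sum to zero. Thus

$$Q\ge(1-\beta^2)V. \tag{17}$$

*Step 2: Bounding $\bar D$ by its decrease.*

Let $K$ be uniform on $\{1,\dots,n\}$ and independent of $(I,J)$. Then $\mathbb E\|e_K-e_J\|^2=2V$. Since $m_{IJ}=e_J+\frac12d_{IJ}$, Minkowski's inequality and (17) give

$$\big(\mathbb E\|e_K-m_{IJ}\|^2\big)^{1/2}\le\sqrt{2V}+\tfrac12\sqrt Q\le\big(\sqrt2+\tfrac12\big)\sqrt{\frac Q{1-\beta^2}}.$$

By (11b) and independence,

$$h\nu\bar D\le h\,\mathbb E\|Ae_K\|^2=\mathbb E\|B_Je_K\|^2.$$

Writing $e_K=m_{IJ}+(e_K-m_{IJ})$ and using $\|B_J\|^2\le\lambda/\alpha$, we obtain

$$\sqrt{h\nu\bar D}\le\sqrt P+\big(\sqrt2+\tfrac12\big)\sqrt{\frac{\lambda Q}{\alpha(1-\beta^2)}}.$$

Since $4(\sqrt2+\frac12)^2<15$, the Cauchy–Schwarz inequality yields

$$h\nu\bar D\le\Big(1+\frac{15\lambda}{(2-\lambda)(1-\beta^2)}\Big)\Big(P+\frac{2-\lambda}{4\alpha}Q\Big).$$

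The first factor on the right equals $h\nu/r$. By (16), $r\bar D\le\bar D-\bar D^+$.

*Step 3: Bounding the primal and dual errors.*

As $\bar D(0)=\varphi^*$, inequality (11a) gives (15a). Then (15b) follows from $z_i=A_ie_i$.

Double stochasticity and (9) give $A^Ty(k)=\frac1n\sum_i\xi_i(k)$ by induction. Convexity implies $D(A^Ty(k))\le\bar D(k)$, and (11c) gives (15c).

By (15b), the increments of $y(k)$ are summable. So $y(k)$ converges, and its limit is optimal by (15c). ■

**Remark** The condition $\beta<1$ holds for every doubly stochastic matrix with positive diagonal and connected graph, as used in [1]. The residual bound assumed there is now a consequence of (15b), and no error floor remains. Formula (14) separates a centralized cost $1/(h\nu)$ from a network cost. For $h=1/L$ it gives $1/r\le16\kappa/(1-\beta^2)$.

We now drop double stochasticity and the common stepsize. The average of the $\xi_i$ then has no simple recursion, so we track the worst agent.

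**Definition** For $T\ge1$, let

$$H_{ij}(k,T)\triangleq n\sum_{t=k}^{k+T-1}\big[W(k+T-1)\cdots W(t)\big]_{ij}\,h_j(t).$$

This measures how much of agent $j$'s stepsize reaches agent $i$ during a window of length $T$. The *coverage condition* with parameters $T\ge1$ and $H>0$ is

$$\sum_jH_{ij}(k,T)\,A_j^TA_j\succeq H\,A^TA\qquad\text{for all }i,k. \tag{18}$$

It is a weighted, quantitative counterpart of the data-dependent connectivity in [6]. It holds in particular when all $H_{ij}(k,T)\ge H$.

Let $x_i^{[k]}(\cdot)$ denote the run started from $v_1=\dots=v_n=0$ at time $k$. We say that the algorithm *converges uniformly for $A$* if, for every nonzero $b\in\mathrm{range}(A)$,

$$\lim_{T\to\infty}\ \sup_k\ \max_i\|x_i^{[k]}(k+T)-x^*\|=0.$$

**Theorem 2** *Let the matrices $W(k)$ be row-stochastic, and let the stepsizes satisfy* (6).

*(a) Suppose that* (18) *holds, and put*

$$R=\frac{(2-\lambda)H\nu}{8(1+\lambda T)^2}. \tag{19}$$

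*Then $\max_iD_i(k+T)\le(1+R)^{-1}\max_iD_i(k)$ for all $k$, and*

$$\max_i\|x_i(k)-x^*\|^2\le2\alpha\varphi^*(1+R)^{-\lfloor k/T\rfloor}. \tag{20}$$

*(b) The algorithm converges uniformly for $A$ if and only if* (18) *holds for some $T$ and $H>0$.*

*Proof:* For the contraction in (a), fix an agent $i$ and a window, and relabel the times in the window as $0,\dots,T$.

*Step 1: Bounding the residuals along a backward walk.*

Define a Markov chain running backward in time by

$$J_T=i,\qquad\Pr(J_t=j\mid J_{t+1}=l)=w_{lj}(t).$$

Then $\Pr(J_t=j)=[W(T-1)\cdots W(t)]_{ij}$ for $t<T$. Put

$$\hat e_t=e_{J_t}(t),\qquad C_t=B_{J_t}(t),\qquad a_t=\mathbb E\,D_{J_t}(t).$$

The terminal vector $\hat e_T=e_i(T)$ is not random, and $a_T=D_i(T)$. By (12) and (13b),

$$a_{t+1}\le a_t-(1-\lambda/2)\,\mathbb E\|C_t\hat e_t\|^2.$$

With $\Gamma=(a_0-a_T)/(1-\lambda/2)$, it follows that

$$\sum_{t=0}^{T-1}\mathbb E\|C_t\hat e_t\|^2\le\Gamma,\qquad0\le a_t-a_T\le\Gamma. \tag{21}$$

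*Step 2: Bounding the drift along the walk.*

Let $Y=\sum_{t=0}^{T-1}\mathbb E\|C_t(\hat e_t-\hat e_T)\|^2$. Iterating (9) gives

$$\mathbb E\,\xi_{J_t}(t)-\xi_i(T)=\sum_{s=t}^{T-1}\mathbb E\,C_s^TC_s\hat e_s. \tag{22}$$

Apply (10) with $\xi=\xi_i(T)$ and $\xi'=\xi_{J_t}(t)$, and take expectations. Using (22), (21), and the Cauchy–Schwarz inequality,

$$\begin{aligned}\frac1{2\alpha}\mathbb E\|\hat e_t-\hat e_T\|^2&\le a_t-a_T-\sum_{s=t}^{T-1}\mathbb E\langle C_s\hat e_T,C_s\hat e_s\rangle\\&\le\Gamma+\sum_{s=t}^{T-1}\mathbb E\langle C_s(\hat e_s-\hat e_T),C_s\hat e_s\rangle\\&\le\Gamma+\sqrt{Y\Gamma}.\end{aligned}$$

Summing over $t$ and using $\|C_t\|^2\le\lambda/\alpha$ gives $Y\le2\lambda T(\Gamma+\sqrt{Y\Gamma})$. Solving this quadratic inequality in $\sqrt Y$,

$$\sqrt Y\le\Big(\lambda T+\sqrt{\lambda^2T^2+2\lambda T}\Big)\sqrt\Gamma\le(1+2\lambda T)\sqrt\Gamma. \tag{23}$$

*Step 3: Bounding $D_i(T)$.*

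Since $\hat e_T$ is not random,

$$\sum_{t=0}^{T-1}\mathbb E\|C_t\hat e_T\|^2=\sum_jH_{ij}(0,T)\|A_j\hat e_T\|^2.$$

Combining (11b), (18), Minkowski's inequality, (21), and (23), we get

$$H\nu\,a_T\le H\|A\hat e_T\|^2\le\sum_{t=0}^{T-1}\mathbb E\|C_t\hat e_T\|^2\le\big(\sqrt\Gamma+\sqrt Y\big)^2\le4(1+\lambda T)^2\,\Gamma.$$

By (19), this says $Ra_T\le a_0-a_T$. As $a_0\le\max_jD_j(0)$, the contraction follows. Lemma 3 and (11a) then give (20).

The same argument applies to a run started at any time, so (18) implies uniform convergence.

*Step 4: Necessity of (18).*

Call $S\subseteq\{1,\dots,n\}$ *spanning* if $\bigcap_{j\in S}\ker A_j=\ker A$. There are finitely many spanning sets, so one constant $c_0>0$ satisfies $\sum_{j\in S}A_j^TA_j\succeq c_0A^TA$ for all of them.

Suppose that (18) fails for all $T$ and $H$. Then for each $T$ there are $k_T$ and $i_T$ such that

$$S_T=\{j:H_{i_Tj}(k_T,T)\ge1/T\}$$

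is not spanning, since otherwise (18) would hold with $H=c_0/T$. Some set $S$ equals $S_T$ for infinitely many $T$. Choose $x^\circ\in\bigcap_{j\in S}\ker A_j$ with $Ax^\circ\ne0$, and let $b=Ax^\circ$. Then $x^*\neq0$, and $A_jx^*=0$ for $j\in S$.

For such a $T$, start the algorithm at time $k_T$. Let $\xi$ and $x$ be the variables of agent $i_T$ after $T$ iterations. Take the inner product of (22), at $t=0$, with $x^*$. The contributions of agents in $S$ vanish. Every error has norm at most $\sqrt{2\alpha\varphi^*}$, by Lemma 3 and (11a). Hence

$$|\langle x^*,\xi\rangle|\le\sqrt{2\alpha\varphi^*}\,\|x^*\|\sum_{j\notin S}H_{i_Tj}(k_T,T)\|A_j\|^2=O(1/T).$$

Lemma 3 also gives $D(\xi)\le\varphi^*$, that is,

$$\frac{\|x\|^2}{2\alpha}=\psi(\xi)\le\langle x^*,\xi\rangle.$$

So $x\to0\neq x^*$ along these values of $T$, and convergence is not uniform. ■

**Remark** Theorem 2 needs no self-loops, no aperiodicity, and no correction for the imbalance of a directed network. An idle agent is modeled by $h_i(k)=0$, and a lost message by reassigning its weight. With a common stepsize, two cases of (18) are immediate.

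1. If $W$ is fixed and irreducible, then $H_{ij}(k,n)=nh\sum_{s=1}^n[W^s]_{ij}>0$. So (18) holds with $T=n$.
2. Suppose that every product of $t_0$ consecutive weight matrices has all entries at least $1/(2n)$. The same then holds for longer products, so (18) holds with $T=2t_0$ and $H=hT/4$. Choosing $h=1/(LT)$ gives $R\ge1/(128\kappa)$, or $O(t_0\kappa)$ iterations per digit.

## V. Worst-Case Examples

We now show that the stepsize range is sharp and that neither rate can be improved by more than a constant factor. All examples start from $v_i(0)=0$. They can be made underdetermined by appending zero columns to $A$, which changes neither $L$, $\nu$, nor the errors. The ring example is related to the slowly rotating rows used for cyclic Kaczmarz iterations in [17].

**Theorem 3** *Fix $\alpha>0$ and a common stepsize $h>0$.*

*(a) For any row-stochastic weights and any $\lambda\ge2$, there is an instance with $hL=\lambda$ on which no $x_i(k)$ converges.*

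*(b) Let $W$ be fixed, irreducible, doubly stochastic, and normal. Let $\zeta\ne1$ be an eigenvalue of $W$, and let $\lambda\in(0,2)$. There is a family of instances with $hL=\lambda$ and $\kappa\to\infty$ along which*

$$\liminf_{k\to\infty}\ \max_i\|x_i(k)-x^*\|^{1/k}\ge1-(G+o(1))\,h\nu,\qquad G=\mathrm{Re}\,\frac{1-\zeta}{1-\zeta+\lambda\zeta}. \tag{24}$$

*Proof:* For (a), take $p=1$, $A_i=a$, and $b_i=a\alpha s$, where $\alpha nha^2=\lambda$. All agents then hold the same $\xi$, which evolves by

$$\xi^+=\xi-\lambda(\mathrm{Shrink}(\xi)-s).$$

For $\lambda=2$ and $s=3/4$, the orbit is $0,\frac32,2,\frac32,2,\dots$. For $\lambda>2$ and $s=1/(\lambda-2)$, we have $\mathrm{Shrink}(\lambda s)=2s$, and the orbit is $0,\lambda s,0,\lambda s,\dots$. In both cases $x_i(k)$ oscillates.

We prove (b) in three steps.

*Step 1: Constructing the instance and bounding $\nu$.*

Let $\theta\in\mathbb R^n$ be the real part of an eigenvector for $\zeta$, chosen so that $\|\theta\|^2=n$. Then $\mathbf 1^T\theta=0$. Since $W$ is normal,

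$$\theta^Tg(W)\theta=n\,\mathrm{Re}\,g(\zeta) \tag{25}$$

for every real rational function $g$ with no pole on the spectrum of $W$.

Let $c=(1,1)^T/\sqrt2$ and $c'=(1,-1)^T/\sqrt2$. For $\varepsilon\in(0,1)$ and $\sigma>0$, set

$$A_i=a\,(c'+\varepsilon\theta_ic)^T,\qquad b=\sigma Ac.$$

Choose $a$ so that $hL=\lambda$. This means

$$\tau\triangleq\alpha nha^2=\frac\lambda{1+\varepsilon^2\|\theta\|_\infty^2}.$$

We have $A^TA=na^2(c'c'^T+\varepsilon^2cc^T)$. Hence $A$ is injective and $x^*=\sigma c$. The dual solutions are the vectors $y$ with $A^Ty=\xi^*$, where both entries of $\xi^*$ equal $t^*=1+\sigma/(\sqrt2\alpha)$.

Checking the three linear pieces of Shrink shows that

$$\frac{t^*-1}{t^*+1}\le\frac{\mathrm{Shrink}(t)-\mathrm{Shrink}(t^*)}{t-t^*}\le1\qquad(t\neq t^*).$$

The left side of (7) equals $\alpha\langle\mathrm{Shrink}(A^Ty)-\mathrm{Shrink}(\xi^*),A^Ty-\xi^*\rangle$. The vector $y-\mathrm{Proj}_*(y)$ ranges over $\mathrm{range}(A)$, on which the smallest eigenvalue of $AA^T$ is $na^2\varepsilon^2$. Therefore, for all sufficiently large $\sigma$,

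$$(1-\varepsilon)\tau\varepsilon^2\le h\nu\le\tau\varepsilon^2. \tag{26}$$

*Step 2: Finding a slow mode.*

Let $\delta_i(k)=\alpha(\xi_i(k)-\xi^*)$. The entries of $e_i(k)-\delta_i(k)$ lie in $[0,2\alpha]$, and they vanish when both entries of $x_i(k)$ are positive.

Form $\delta(k)\in\mathbb R^{2n}$ by listing the $c'$-components of the $\delta_i(k)$ and then their $c$-components. With $\Theta=\mathrm{diag}(\theta)$, recursion (9) becomes

$$\delta(k+1)=M\delta(k)+\eta(k),\qquad M=\begin{bmatrix}(1-\tau)W&-\tau\varepsilon W\Theta\\-\tau\varepsilon W\Theta&W-\tau\varepsilon^2W\Theta^2\end{bmatrix}. \tag{27}$$

Here $\|\eta(k)\|$ is bounded independently of $k$ and $\sigma$. Also $\eta(k)=0$ whenever all $x_i(k)$ have positive entries.

At $\varepsilon=0$, the eigenvalue $1$ of $M$ is simple, because $W$ is irreducible and $|1-\lambda|<1$. Its left and right eigenvectors are both $[0;\mathbf 1]$. Since $M$ is analytic in $\varepsilon$, for small $\varepsilon$ it has a real eigenvalue $\omega=1+O(\varepsilon)$ with a left eigenvector $\ell$ and a right eigenvector $[s;t]$, both equal to $[0;\mathbf 1]+O(\varepsilon)$. Normalize so that $\mathbf 1^Tt=n$.

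The first block row of the eigenvalue equation gives

$$s=-\lambda\varepsilon\,\big(\mathrm{Id}-(1-\lambda)W\big)^{-1}W\theta+O(\varepsilon^2).$$

Multiplying the second block row by $\mathbf 1^T$ gives

$$\begin{aligned}n(1-\omega)&=\tau\varepsilon\,\theta^Ts+\tau\varepsilon^2\,\theta^T\Theta t\\&=\tau\varepsilon^2\,\theta^T\Big[\mathrm{Id}-\lambda\big(\mathrm{Id}-(1-\lambda)W\big)^{-1}W\Big]\theta+O(\varepsilon^3).\end{aligned}$$

By (25), the last quadratic form equals $nG$. With (26), we conclude that $\omega=1-(G+o(1))h\nu$ as $\varepsilon\to0$.

*Step 3: Showing that the zero start excites this mode.*

Fix a small $\varepsilon$. Theorem 2 applies with $T=n$, and (26) bounds its $R$ below independently of large $\sigma$. For large $\sigma$ we also have $2\alpha\varphi^*\le2\sigma^2$.

By (20), there is a time $k_0$, independent of large $\sigma$, such that $\|e_i(k)\|<\sigma/\sqrt2$ for all $i$ and all $k\ge k_0$. From that time on, every $x_i(k)$ has positive entries. Thus $\eta(k)=0$ and $\delta_i(k)=e_i(k)$ for $k\ge k_0$.

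Since $\delta(0)=-(\sigma+\sqrt2\alpha)[0;\mathbf 1]$, recursion (27) gives

$$\ell^T\delta(k_0)=-\sigma\,\omega^{k_0}\,\ell^T[0;\mathbf 1]+O(1)\qquad(\sigma\to\infty).$$

Because $\ell^T[0;\mathbf 1]=n+O(\varepsilon)$, we can fix $\sigma$ so large that $\ell^T\delta(k_0)\ne0$. Then

$$\ell^T\delta(k)=\omega^{k-k_0}\ell^T\delta(k_0)\qquad(k\ge k_0),$$

so the left side of (24) is at least $\omega$. Finally, $\kappa=\lambda/(h\nu)\to\infty$ as $\varepsilon\to0$, by (26). ■

**Corollary 1** *(a) Let $n\ge2$, and let $W$ be symmetric, positive semidefinite, and doubly stochastic, with $\beta=\|W-\frac1n\mathbf 1\mathbf 1^T\|<1$. For each prescribed value of $hL\in(0,1]$, bound* (15a) *fails on some instance if $r$ is replaced by $33r$.*

*(b) Let $W$ be the cyclic permutation matrix of a directed ring with $n\ge4$, so that* (18) *holds with $T=n$ and $H=nh$. For each prescribed value of $hL\in(0,2)$, bound* (20) *fails on some instance if $R$ is replaced by $657R$.*

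*Proof:* In (a), $\beta$ is an eigenvalue of $W$. Taking $\zeta=\beta$ gives $1/G=1+\lambda\beta/(1-\beta)$. For $\lambda\le1$,

$$\frac{h\nu}r\le1+\frac{15\lambda}{1-\beta}=1+15\lambda+\frac{15\lambda\beta}{1-\beta}\le\frac{16}G.$$

By (24), the asymptotic factor per iteration of the squared error is at least $1-(32+o(1))r$. This exceeds $1-33r$ for large $\kappa$.

In (b), take $\zeta=e^{2\pi\mathrm i/n}$. Then $\zeta/(1-\zeta)=-\frac12+\frac{\mathrm i}2\cot\frac\pi n$, so

$$G=\frac{2(2-\lambda)}{(2-\lambda)^2+\lambda^2\cot^2(\pi/n)}.$$

For $n\ge4$ we have $\cot(\pi/n)\ge n/4$, and therefore

$$1+\lambda n\le\tfrac12(2-\lambda)+\tfrac92\lambda\cot(\pi/n).$$

The Cauchy–Schwarz inequality now gives $G\le41(2-\lambda)/(1+\lambda n)^2$, that is, $2nGh\nu\le656R$.

By (24), the asymptotic factor of the squared error over $n$ iterations is at least $1-(656+o(1))R$. As $R\to0$ along the family, this exceeds $(1+657R)^{-1}$ for large $\kappa$. ■

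**Remark** The two kinds of network call for different stepsizes on ill-conditioned problems. On the symmetric networks of Corollary 1(a), every choice with $1-\beta\le hL\le1$ has worst-case cost $\Theta(\kappa/(1-\beta))$ iterations per digit. On the directed ring, that cost is $\Theta(n\kappa)$ for $hL=1/n$ but $\Theta(n^2\kappa)$ for $hL=1$. A large stepsize is therefore stable on the ring, yet it can be slower by a factor of order $n$.
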